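# GRADIENT TRAINING SELECTS PERSISTENCE OVER PREDICTABILITY IN END-TO-END WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

End-to-end latent world models are thought to keep the factors that are easiest to predict, because the minimizers of their loss do. A state determined by the actions should then be safe. We prove that training follows a different rule. We analyze gradient flow from random initialization for a whitened, action-conditioned model that observes a controlled state and a background with many modes. The actions' transition operators need not be symmetric or commute. Training first acts as a heat flow that averages the controlled state out of the encoder. The state returns if one of its features, with the actions averaged out, is more *persistent* than the background. It is lost forever if all are less persistent. An almost unpredictable background can therefore erase a deterministic state even when encoding that state is the unique optimum. For commuting invertible actions we identify the limit exactly: it is the solution of slow feature analysis, which never sees the actions. Target supervision has separate thresholds for acquiring and keeping a factor, so temporary supervision can change the representation permanently. Erasure survives stop-gradients and, on homogeneous tasks, nonlinear predictors and an added Gaussian regularizer.

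## 1 INTRODUCTION

End-to-end world models train an encoder and an action-conditioned predictor on one loss, and then plan in the learned latent space (Maes et al., 2026). Since the encoder supplies its own target, training decides which parts of the scene are represented. Anonymous (2027) formalize this decision as *predictability bias*. Under whitening, near-minimizers of the loss concentrate on the more predictable factor, and a supervised target reverses the preference once its weight exceeds the predictive gap.

That account concerns minimizers and holds the action fixed. It leaves two observations unexplained. First, a controlled state is often nearly determined by the previous state and action, so a background has little or no predictive advantage over it. Yet trained models do lose such states (Sobal et al., 2022; Zhu et al., 2026). Second, in the controlled experiment of Anonymous (2027), training settles on an encoder whose loss exceeds that of a known competitor.

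We ask what training selects. The answer is *persistence*: the correlation between a feature and its own next value, with the actions averaged out.

The mechanism is as follows. At initialization, each of about $M$ backgrounds assigns its own random code to the states. These codes are unrelated, so the best shared predictor for each action is nearly a multiple of the identity. We show that the multiples stay positive, which turns training into a heat flow on the state space. This flow reaches any fixed accuracy in bounded time, whereas a code shared by all backgrounds needs time of order $\log M$ to grow. By then the predictor ignores the actions and rewards only features that change little.

Our contributions are:

- We prove a sharp threshold for permanent erasure of the controlled state from random initialization, at every latent width and without symmetry or commutation of the actions (Theorem 1).
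- We determine the limit of training for commuting invertible actions and show that action conditioning has no effect on the state features it keeps (Theorem 2).
- We derive exact acquisition and retention thresholds for target supervision (Theorem 3), and extend erasure to other training rules (Theorem 4).

## 2 RELATED WORK

**Optima of self-prediction.** Slow feature analysis maximizes persistence by design (Wiskott & Sejnowski, 2002). For predictive models, the preference for slow distractors is usually explained through the objective (Sobal et al., 2022; Gulati & Nemenman, 2026). Selection and identifiability theorems likewise describe optima (Anonymous, 2027; Klindt et al., 2026), and Zhang et al. (2026) note that such results cannot choose among zero-loss encoders. We take the whitened objective, residual energy and refresh background from Anonymous (2027).

**Dynamics of self-prediction.** Tang et al. (2023) introduced the tabular flow with an optimally fitted linear predictor. For a fixed policy, Voelcker et al. (2024) model distractors by product chains and prove instability of non-leading invariant subspaces under spectral assumptions. Senge (2026, Section 10.37.5) reports the limit for one symmetric transition matrix. With symmetric commuting action operators $K_a$, Khetarpal et al. (2024) identify the maximizer as the leading eigenspace of $\mathbb E_aK_a^2$. Theorem 2 includes worlds in that class where training reaches the leading eigenspace of $\mathbb E_aK_a$ instead.

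Closest to our work, Ren et al. (2026, Proposition A.2) let two modes compete for a one-dimensional latent and compute the rate at which each invades the other. Their rates contain a persistence term, and our linear stability criteria are multidimensional counterparts of that calculation. The main new step here is global: we prove which stable solution is reached from an initialization that can be far from all of them.

**High-dimensional training.** Deterministic limits of summary statistics (Ben Arous et al., 2022) and stagewise learning from small initial components (Saxe et al., 2014; Simon et al., 2023) are established ideas. We combine them with the classical positivity argument for Markov mixing.

## 3 WHEN PREDICTABILITY DOES NOT DETERMINE WHAT IS LEARNED

This section defines the training flow, separates persistence from predictability, and states the selection results. Appendix A contains the proofs.

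### 3.1 The objective and its gradient flow

**Task.** An observation is a pair $(s,b)$. The state $s$ takes $N\ge2$ values. Actions are drawn independently from a finite set, each with positive probability, and $\mathbb E_a$ averages over them. Every action preserves a full-support law $\mu$, and the averaged chain is irreducible. Let $T_a$ be the Koopman operator, $(T_ah)(s)=\mathbb E[h(s')\mid s,a]$. In the basis of normalized indicators, $T_a$ is an entrywise nonnegative contraction with $T_ae=T_a^\top e=e$, where the unit vector $e$ represents the constant function.

**Background.** The background is an independent symmetric Markov chain on $M+1$ uniformly distributed values. Its eigenvalues on centered functions are $\kappa_1,\dots,\kappa_M\in[0,p]$, where $0<p\le1$. As $M\to\infty$, their empirical law converges to a law $\nu$ whose support contains $p$. The *refresh background* stays fixed with probability $p$ and is otherwise redrawn uniformly. It has $\kappa_j=p$ for all $j$.

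**Model.** A centered, whitened encoder $z\in\mathbb R^d$ is a matrix $V$ whose $d$ columns are orthonormal centered functions. Let $K_a$ be the Koopman operator of $(s,b)$. The best linear predictor is $\hat z=A_a^\top z$, where $A_a=V^\top K_aV$. Its risk is $d-\mathbb E_a\|A_a\|^2$, with $\|\cdot\|$ the Frobenius norm.

A centered target $y(s)$ with weight $\lambda\ge0$ and an optimal linear head defines the operator $S=\lambda\sum_iy_iy_i^\top$. Without supervision, $S=0$. Minimizing the total risk means maximizing

$$\Phi(V)=\mathbb E_a\|A_a\|^2+\operatorname{tr}(V^\top SV).$$

Training is the projected gradient flow

$$\dot V=(I-VV^\top)\Big[\mathbb E_a\big(K_aVA_a^\top+K_a^\top VA_a\big)+SV\Big].\tag{1}$$

**Initialization.** Independently for each background and latent coordinate, draw a function of the state from $\mathcal N(0,Q)$. Then center and whiten. We assume that $Q$ is positive definite and entrywise nonnegative, with

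$$\operatorname{tr}Q=1,\qquad \operatorname{tr}(T_aQ)>0\quad\text{for all }a.\tag{2}$$

Thus consecutive frames start with some positive correlation, however small. The uniformly random frame, $Q=I/N$, qualifies if each action has positive probability of leaving some state in place. A $Q$ with positive entries qualifies for every task.

"With high probability" means with probability tending to one as $M\to\infty$, all else fixed.

### 3.2 Persistence differs from predictability

Centered functions split orthogonally into background-only functions, task-only functions and interactions. Let $Y$ be the task-only component of $V$. Let the *residual* $W$ consist of $Y$ and the interaction component. The residual energy

$$v=\|W\|^2=\mathbb E\|z-\mathbb E[z\mid b]\|^2$$

vanishes exactly when the encoder ignores the state.

On centered task functions, define

$$\bar T_{\rm s}=\tfrac12\mathbb E_a(T_a+T_a^\top),\qquad \rho=\lambda_{\max}(\bar T_{\rm s})<1,\qquad L=2p(\bar T_{\rm s}-pI)+S.\tag{3}$$

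The *persistence* $\rho$ is the largest one-step autocorrelation of a state feature. Predictability is governed by the singular values of the individual $T_a$. When actions are permutations, every state feature is perfectly predictable from the state and action, while $\rho$ may be zero.

### 3.3 Training erases the state, and persistence decides whether it returns

**Theorem 1 (Erasure and return).** *Let $\gamma=\lambda_{\max}(L)$.*

*(a) For each fixed $t$, $v(t)$ converges in probability to a deterministic $\bar v(t)$. Moreover, $\bar v(0)=d(1-e^\top Qe)$ and $\bar v(t)\to0$ as $t\to\infty$.*

*(b) If $\gamma<0$, there are $C,c>0$ such that, with high probability, $v(t)\le Ce^{-ct}$ for all $t\ge0$.*

*(c) If $\gamma>0$, then for each $\varepsilon>0$ there are $\delta,c>0$ such that the following holds with high probability. The first time $\tau$ at which $\|Y\|=\delta$ satisfies $|2\gamma\tau/\log M-1|\le\varepsilon$. At that time, at least a fraction $1-\varepsilon$ of $v$ lies in the top eigenspace of $L$. For all $t\ge\tau$, $v(t)\ge c$.*

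Without supervision, $\gamma=2p(\rho-p)$. The selection rule is therefore

$$\boxed{\text{the state is lost if }\rho<p\text{ and returns if }\rho>p.}$$

**The optimum can point the other way.** Take a ring of $N$ states, let the actions be uniformly random rotations, and use a refresh background with $p<1$. For $d=N-1$, the only zero-risk representation is the space of all centered state functions, since $K_a$ strictly contracts its complement. But $\rho=0$, so training erases the state for every $p>0$. At $p=0.01$, training converges to risk $0.9999d$ although risk zero is available.

**The loss values do not force erasure.** A uniformly random frame starts with nearly a fraction $1-1/N$ of its energy depending on the state. In the ring example, encoders $\phi(s)\psi(b)$, with $\phi$ an orthonormal basis of centered state functions, have the same risk as background-only encoders. The heat flow breaks this tie. It also settles the case of a static background, $p=1$, where unsupervised training always erases the state.

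**Planning fails, and the data policy matters.** Since $\|A_a-A_{a'}\|\le2v$, erasure makes the predictions of all plans of a fixed length coincide in the limit. Now let the data policy wait with probability $1-\theta$. The zero-risk encoders are unchanged, but $\rho$ becomes $1-\theta(1-\rho)$. For $p<1$, slow enough exploration restores state information without labels.

### 3.4 The limit is an action-blind slow-feature solution

For the next two theorems, take a refresh background with $p<1$, uniform $\mu$, and

$$T_a=qO_a+(1-q)ee^\top,\qquad 0<q\le1,\tag{4}$$

where each $O_a$ is a permutation matrix. The action succeeds with probability $q$, and otherwise the state is redrawn. A subspace is *invariant* if every $O_a$ preserves it. Write $P_E$ for orthogonal projection onto $E$.

**Theorem 2 (The selected representation).** *Let $S=0$, and suppose $p$ is not an eigenvalue of $\bar T_{\rm s}$. Let $n$ count its eigenvalues above $p$ with multiplicity, and let $E$ be spanned by its leading $\min(n,d)$ eigenvectors. Suppose $E$ is a sum of full eigenspaces, each invariant. Then, with high probability,*

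$$\boxed{W(t)W(t)^\top\longrightarrow P_E\quad\text{as }t\to\infty.}$$

Invariance is automatic when the $O_a$ commute. It also holds when the action law is invariant under conjugation by the $O_a$, as for random transpositions.

In the limit, the encoder consists of $E$ and $d-\dim E$ background-only coordinates. This is a minimizer of the slow-feature objective $\mathbb E\|z'-z\|^2$. Consider a long ring with deterministic steps $\pm1$, $p=0.9$ and $d=N-1$. Every Fourier mode is perfectly predictable and all of them fit. Training keeps only those with $\cos(2\pi k/N)>0.9$, about 14% of them.

## 4 TARGET SUPERVISION HAS TWO THRESHOLDS

Keep the setting of Equation (4) and assume $\rho<p$, so that unsupervised training erases the state. Let $E$ be an invariant space of centered task functions, with $1\le\dim E\le d$, on which $\bar T_{\rm s}=\rho_EI$. Supervise an orthonormal basis of $E$, so that $S=\lambda P_E$.

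Let $\mathcal T=\{V:WW^\top=P_E\}$. Its value of $\Phi$ exceeds that of background-only encoders by $(\lambda-\lambda_*)\dim E$, where $\lambda_*=p^2-q^2$ is the comparison threshold of Anonymous (2027). Training has two other thresholds, which are symmetric about $\lambda_*$:

$$\lambda_\downarrow=2(p\rho_E-q^2)\;<\;\lambda_*\;<\;\lambda_\uparrow=2p(p-\rho_E).$$

**Theorem 3 (Acquisition and retention).**

*(a) From random initialization, with high probability, $v(t)\to0$ if $\lambda<\lambda_\uparrow$, and $WW^\top\to P_E$ if $\lambda>\lambda_\uparrow$.*

*(b) Let $\lambda>\lambda_\downarrow$. If $\lambda=0$, assume also that $E$ is a full eigenspace of $\bar T_{\rm s}$. For every $M\ge d$, the set $\mathcal T$ attracts a neighborhood whose size does not depend on $M$. Moreover, suppose training uses a weight $\lambda'>\lambda_\uparrow$ until time $(1+\varepsilon)\log M/[2(\lambda'-\lambda_\uparrow)]$, for some $\varepsilon>0$, and weight $\lambda$ afterwards. Then $WW^\top\to P_E$ with high probability.*

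*(c) If $0\le\lambda<\lambda_\downarrow$ and $M\ge d$, then almost surely no such schedule gives $WW^\top\to P_E$.*

When $q^2>p\rho_E$ and $E$ is a full eigenspace, supervision can be removed entirely after time $O(\log M)$. The inequality always holds for deterministic tasks. It can also hold when $q<p$, in which case training permanently keeps a factor that every unsupervised optimum discards.

The experiment of Anonymous (2027) has $O_a=I$, $p=0.9$ and $q=\rho_E=0.5$. Hence

$$(\lambda_\downarrow,\lambda_*,\lambda_\uparrow)=(0.40,\ 0.56,\ 0.72).$$

At $\lambda=0.50$ they observe a target-retaining encoder with risk 2.64, although a competitor has risk 2.52. Part (b) shows that this is a stable solution of the population objective itself. Part (a) does not apply to their convolutional encoder with 16 backgrounds.

## 5 VARIANTS OF THE TRAINING RULE

Call the task *homogeneous* if a transitive group of state permutations commutes with $Q$ and every $T_a$. A finite group acting on itself is an example, with $Q$ a mixture of $I/N$ and $ee^\top$.

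**Theorem 4 (Erasure under other training rules).** *For a refresh background, the conclusion of Theorem 1(b) holds in each of the following cases.*

*(a) Training uses the stop-gradient flow $\dot V=(I-VV^\top)\mathbb E_aK_aVA_a^\top$, and every eigenvalue of $\mathbb E_aT_a$ on centered functions has real part below $p$.*

*(b) The task is homogeneous and $\gamma<0$. For each action, the predictor is a ridge regression on $(z,\varphi(z))$, where $\varphi$ is any fixed smooth Lipschitz map to a finite-dimensional space. Only the coefficients of $\varphi$ are penalized, with weight $\zeta>0$. Training is gradient flow on whitened encoders for the resulting risk plus $\beta\mathcal R$, where $\beta\ge0$,*

$$\mathcal R=\int\big|\mathbb Ee^{iw^\top z}-e^{-\|w\|^2/2}\big|^2\,\sigma(dw),$$

*and $\sigma$ is a finite measure with finite fourth moment.*

The condition in (a) follows from $\rho<p$, so stopping the gradient does not help. The penalty in (b) includes population SIGReg (Balestriero & LeCun, 2025).

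Theorem 1 also covers tasks whose individual actions do not preserve $\mu$, provided the predictor has the additive form $A^\top z+b_a$. Take $\mu$ stationary for the averaged chain. The optimal $b_a$ is $Y^\top m_a$, where $m_a=(I-ee^\top)T_a^\top e$. The theorem then applies to the single operator $\mathbb E_aT_a$, with $S+\mathbb E_am_am_a^\top$ in place of $S$.

## 6 LIMITATIONS

The results concern population gradient flow over tabular, exactly whitened encoders, with state-independent exploration and a fixed task and width as $M\to\infty$. Neural networks have different gradients and initial correlations, and we report no experiments. We do not treat equality at the thresholds. For general noncommuting tasks with $\gamma>0$, we identify the first returning features but not the limit.

Condition (2) cannot simply be dropped. Suppose the only action swaps two states, with $Q=I/2$, $d=1$ and $p<1$. The initial predictor is negative with probability about one half. The flow is then a power iteration that converges to the task eigenfunction with eigenvalue $-1$.

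## 7 CONCLUSION

With a rich background, gradient training and loss minimization select different representations. Training first averages out the controlled state and then recovers features according to their persistence. Supervision can move training into a basin that remains stable after the labels are removed. In this setting, the data policy and the supervision schedule can decide what a world model keeps even when its final objective has the same optimum.

## A ASSUMPTIONS AND PROOFS

Positive constants $C,c$ may change between lines but do not depend on $M$ or $t$. The notation $O_P$ denotes a bound in probability. Between matrices, $\ge$ is entrywise order and $\succeq$ is semidefinite order. Put $\Pi=I-ee^\top$.

Expand the encoder in an orthonormal eigenbasis of the background:

$$V=(Y;V_1,\dots,V_M),\qquad K_aV=(T_aY;\kappa_1T_aV_1,\dots,\kappa_MT_aV_M).$$

The background-only component $U$ has rows $e^\top V_j$, and the interactions are the $\Pi V_j$. By rotational invariance of the Gaussian,

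$$V(0)=\Xi(\Xi^\top\Xi)^{-1/2},\qquad \Xi=(\Pi\xi_0;\xi_1,\dots,\xi_M),$$

where the $\xi_j\in\mathbb R^{N\times d}$ are independent and have independent $\mathcal N(0,Q)$ columns.

Call a subspace *reducing* if it is preserved by $S$ and all $K_a,K_a^\top$. The component $Z$ of $V$ in such a subspace obeys

$$\dot Z=\mathbb E_a(K_aZA_a^\top+K_a^\top ZA_a)+SZ-Z\Lambda,\qquad \Lambda=\mathbb E_a(A_aA_a^\top+A_a^\top A_a)+V^\top SV.\tag{5}$$

In particular, $\|\dot Z\|\le C\|Z\|$. Also $\dot\Phi=2\|\dot V\|^2$.

On the residual space, set

$$\mathcal L=p\,\mathbb E_a(K_a+K_a^\top)+S-2p^2I.$$

This equals $L$ on task-only functions. On interactions, $\mathcal L\preceq-2p^2(1-\max(\rho,0))I$.

### A.1 The limiting dynamics is a heat flow

For $\kappa\in[0,p]$, consider $N\times N$ matrices with $G_\kappa(0)=I$ and

$$\dot G_\kappa=(\kappa H-2\Psi I)G_\kappa,\qquad \alpha_a=\int\kappa\operatorname{tr}(T_aG_\kappa QG_\kappa^\top)\,d\nu,\tag{6}$$

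where $H=\mathbb E_a\alpha_a(T_a+T_a^\top)$ and $\Psi=\mathbb E_a\alpha_a^2$. Define $\bar v=d\int\operatorname{tr}(\Pi G_\kappa QG_\kappa^\top)\,d\nu$.

**Lemma 1.** *The solution exists for all time, $\alpha_a(t)\to p$ for every $a$, and $\bar v(t)\to0$. For a refresh background, $G_p$ is bounded and both limits are approached exponentially.*

*Proof.* The mass $m=\int\operatorname{tr}(G_\kappa QG_\kappa^\top)d\nu$ satisfies $\dot m=4\Psi(1-m)$, so $m\equiv1$. Thus $|\alpha_a|\le p$, which gives global existence. Using $\dot m=0$, we also obtain

$$\dot\Psi=2\int\operatorname{tr}(\kappa H\dot G_\kappa QG_\kappa^\top)\,d\nu=2\int\operatorname{tr}(\dot G_\kappa Q\dot G_\kappa^\top)\,d\nu\ge0.$$

*Positivity.* Condition (2) gives $\alpha_a(0)>0$. While all $\alpha_a$ are positive, $H\ge0$ and hence $G_\kappa(t)\ge e^{-2t}I$. This implies $\alpha_a(t)\ge e^{-4t}\alpha_a(0)$, so positivity holds forever.

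*Heat flow.* Put $\bar\alpha=\mathbb E_a\alpha_a$ and write $G_\kappa=g_\kappa\Theta_\kappa$, where

$$g_\kappa=\exp\Big(2\int_0^t(\kappa\bar\alpha-\Psi)\Big),\qquad \dot\Theta_\kappa=-\kappa\,\mathbb E_a\big[\alpha_a(2I-T_a-T_a^\top)\big]\Theta_\kappa.\tag{7}$$

The propagators of the second equation are entrywise nonnegative contractions that fix $e$ on both sides. By irreducibility, $\Theta_\kappa(1)\ge c\,ee^\top$ uniformly for $\kappa\ge p/2$. Applying the propagator shows that this bound persists for $t\ge1$.

*Concentration at $p$.* We have $e^\top Qe\le\operatorname{tr}(\Theta_\kappa Q\Theta_\kappa^\top)\le1$. Since $m=1$, the measure $g_\kappa^2\,\nu(d\kappa)$ has total mass between $1$ and $1/(e^\top Qe)$. Moreover, $\bar\alpha\ge\Psi/p\ge\Psi(0)>0$, so $g_\kappa/g_{\kappa'}\to0$ whenever $\kappa<\kappa'$. As $g_\kappa$ increases with $\kappa$ and $p\in\operatorname{supp}\nu$, the mass outside any neighborhood of $p$ tends to zero.

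*Mixing.* The last two steps give $\alpha_a\ge c$ for all $a$ and all large $t$. Each $2I-T_a-T_a^\top$ is positive semidefinite, so the average in Equation (7) then dominates $2c(1-\rho)\Pi$. Hence $\Theta_\kappa\to ee^\top$ exponentially, uniformly for $\kappa\ge p/2$. Together with concentration and $m=1$, this proves both limits. For a refresh background only $\kappa=p$ occurs, which gives the remaining claims. ∎

### A.2 Finite backgrounds track the limit

Let $\tilde V(t)$ have task-only component zero and blocks $M^{-1/2}G_{\kappa_j}(t)\xi_j$. On centered task functions, let

$$\dot F=(H+S-2\Psi I)F,\qquad F(0)=I.$$

The generator of $F$ tends to $L$ by Lemma 1.

**Lemma 2.** *For each fixed $t$, the differences*

$$V-\tilde V,\qquad \sqrt M\,Y-F\Pi\xi_0,\qquad A_a-\alpha_aI,\qquad v-\bar v$$

*tend to zero in probability. For a refresh background and sufficiently small $\varepsilon_0>0$, the first two are $O_P(M^{-1/4})$ at $t=\varepsilon_0\log M$.*

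*Proof.* Let $\omega=\max_a\|\tilde V^\top K_a\tilde V-\alpha_aI\|$. The matrix

$$\tilde V^\top K_a\tilde V=\frac1M\sum_j\kappa_j\,\xi_j^\top G_{\kappa_j}^\top T_aG_{\kappa_j}\xi_j$$

averages independent terms whose variances are bounded on bounded time intervals. Its mean tends to $\alpha_aI$. Thus $\mathbb E\omega(t)\to0$, boundedly on such intervals. For a refresh background the mean is exact and $G_p$ is bounded, so $\mathbb E\omega(t)\le CM^{-1/2}$ for all $t$.

Put $\eta=\|V-\tilde V\|\ge\|Y\|$. Whitening gives $\eta(0)=O_P(M^{-1/2})$. While $\eta\le1$, we have $\|A_a-\alpha_aI\|\le C\eta+\omega$. Subtracting Equation (6) from Equation (5) yields

$$\dot\eta\le C(\eta+\omega),\qquad\text{so}\qquad \sup_{[0,t]}\eta\le e^{Ct}\Big(\eta(0)+C\int_0^t\omega\Big).\tag{8}$$

The bounded linear operator acting on $Y$ in Equation (5) differs from the generator of $F$ by $O(\eta+\omega)$. A second use of Grönwall's inequality gives

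$$\|\sqrt M\,Y-F\Pi\xi_0\|\le e^{Ct}\,O_P(1)\Big(M^{-1/2}+\int_0^t(\eta+\omega)\Big).$$

These estimates prove the claims for the first three differences. The law of large numbers for $\sum_j\|\Pi\tilde V_j\|^2$ gives the fourth. ∎

### A.3 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2.

Put $B=U^\top\operatorname{diag}(\kappa_j)U$. Then $0\preceq B\preceq pI$ and $\|A_a-B\|\le v$. Since $(p-x)^2\le p^2-x^2$ on $[0,p]$,

$$\Phi\le dp^2+Cv,\qquad \|pI-B\|^2\le dp^2-\|B\|^2\le dp^2-\Phi+Cv.\tag{9}$$

Fix a small $\delta>0$. By the two lemmas, for every sufficiently large fixed $T$, with high probability $v(T)<\delta^2$ and $\Phi(T)\ge dp^2-\delta^2$. Because $\Phi$ increases, Equation (9) gives $A_a=pI+O(\delta)$ from time $T$ for as long as $v\le2\delta^2$. During that period, the task-only and interaction components each obey

$$\dot Z=\mathcal LZ+O(\delta\|Z\|).\tag{10}$$

**Part (b).** Here $\mathcal L\preceq-cI$. For small $\delta$, Equation (10) gives $\dot v\le-cv$. The condition $v\le2\delta^2$ therefore never fails. Before time $T$, use $v\le d$.

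**Part (c).** By Equation (10), the interactions decay exponentially, and $v\le2\delta^2$ holds on $[T,\tau]$. Split $Y=Y^++Y^-$ along the top eigenspace of $L$. Let $g>0$ be the gap to the next eigenvalue, chosen arbitrarily if there is none. The ratio $\theta=\|Y^-\|/\|Y^+\|$ satisfies

$$\dot\theta\le-g\theta+C\delta(1+\theta)^2,\qquad \frac d{dt}\log\|Y^+\|=\gamma+O(\delta(1+\theta)).\tag{11}$$

For small $\delta$, the region $\theta\le1$ is forward invariant. Within it, $\theta=O(\delta)$ after a time independent of $M$.

We show that $Y$ enters this region. Solutions $F(t)Y_0$ satisfy Equations (10) and (11) with $\delta$ replaced by a quantity tending to zero. If such a solution has $\theta\le1$ at a sufficiently late time, then $\theta\to0$ and its growth exponent is $\gamma$. Otherwise $Y^-$ dominates at all late times, and the exponent is at most $\gamma-g$. The initial matrices with exponent below $\gamma$ form a linear subspace, which is proper because $F(t)$ is invertible. The Gaussian matrix $\Pi\xi_0$ avoids it almost surely.

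By Lemma 2, taking $T$ large therefore ensures $\theta(T)<1$ outside an event of arbitrarily small limiting probability. Also $\log(\sqrt M\|Y^+(T)\|)=O_P(1)$, and $Y=O_P(M^{-1/2})$ on $[0,T]$. Equation (11) gives

$$\tau=\frac{\log M}{2\gamma+O(\delta)}+O_P(1).$$

At time $\tau$, the interactions are $o(1)$ and $\theta=O(\delta)$. Taking $\delta$ small proves the first two claims.

On $[\tau-1,\tau]$, the norm $\|Y^+\|$ increases by at least $c\delta$. Hence $\Phi(\tau)\ge\Phi(T)+c\delta^2$, with $c$ independent of $T$. Take $T$ so large that $\Phi(T)\ge dp^2-c\delta^2/2$ with high probability. Equation (9) and monotonicity of $\Phi$ give $v(t)\ge c\delta^2/(2C)$ for all $t\ge\tau$. None of the conclusions involves $T$, so they hold with high probability. ∎

### A.4 Two estimates for a refresh background

**Lemma 3 (A closed equation).** *Let $Z$ be the component of $W$ in a reducing subspace of the residual space. On that subspace put $X=ZZ^\top$ and $D_a=K_a-pI$, and let $r=v-\|Z\|^2$. Then*

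$$\dot Z=(I-X)\mathcal G(X)Z+\sum_iB_iZR_i,\qquad \mathcal G(X)=\mathcal L+\mathbb E_a(D_aXD_a^\top+D_a^\top XD_a)\succeq\mathcal L.\tag{12}$$

*The sum has boundedly many terms, with $B_i\in\{I,K_a,K_a^\top\}$ and $\|R_i\|\le Cr$. For almost every $t$, the smallest or largest eigenvalue $x$ of $X$, with unit eigenvector $u$, satisfies*

$$\dot x=2x(1-x)\,u^\top\mathcal G(X)u+O(r).\tag{13}$$

*Proof.* Since $U^\top U=I-W^\top W$,

$$A_a=pI+W^\top D_aW=pI+Z^\top D_aZ+O(r).\tag{14}$$

Likewise $V^\top SV=Z^\top SZ+O(r)$. In Equation (5), these remainders produce the terms $B_iZR_i$. Without them, $ZA_a=(pI+XD_a)Z$ and $ZA_a^\top=(pI+XD_a^\top)Z$. Hence

$$K_aZA_a^\top-ZA_aA_a^\top=(I-X)D_a(pI+XD_a^\top)Z.$$

Add the same identity with $K_a$ transposed, average over $a$, and add $(I-X)SZ$. This gives Equation (12). Extreme eigenvalues are Lipschitz in time and have derivative $u^\top\dot Xu$ wherever they are differentiable, which gives Equation (13). ∎

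**Lemma 4 (Growth beside a learned subspace).** *Assume Equation (4) and $p<1$. Let $E'$ be an invariant task-only subspace of dimension at most $d$. Suppose one of the following holds:*

- *$E'=\{0\}$;*
- *$S=0$ and $E'$ is a sum of full eigenspaces of $\bar T_{\rm s}$;*
- *$S=\lambda P_{E'}$ with $\lambda>0$.*

*Define $X$ and $r$ for $E'$ as in Lemma 3. Let $x$ be the smallest eigenvalue of $X$, with $x=1$ if $E'=\{0\}$. The component $Z$ in any reducing residual subspace $\mathcal F\perp E'$ satisfies*

$$\frac d{dt}\log\|Z\|\le\max\{\lambda_{\max}(\mathcal L|_{\mathcal F}),-c\}+C(1-x+r).$$

*If $\dim E'=d$, the maximum may be replaced by $-c$.*

*Proof.* By singular value decomposition, the $E'$ component is within $O(1-x)$ of a matrix $\Omega$ with orthonormal rows. Up to errors $O(1-x+r)$, Equation (14) gives

$$A_a=p(I-\Omega^\top\Omega)+q\,\Omega^\top O_a\Omega,\qquad \Lambda=2p^2(I-\Omega^\top\Omega)+\Omega^\top(2q^2I+S)\Omega.$$

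With these coefficients, Equation (5) splits into two parts. On $Z(I-\Omega^\top\Omega)$, which vanishes if $\dim E'=d$, it acts as $\mathcal L$. The other part is $Z'=Z\Omega^\top$, which is absent if $E'=\{0\}$. For interactions, its quadratic form is at most $-2q^2(1-p)\|Z'\|^2$. For task-only functions it equals

$$-q^2\,\mathbb E_a\|Z'-O_aZ'O_a^\top\|^2-\lambda\|Z'\|^2,$$

where $\lambda=0$ if $S=0$. In that case the form vanishes only if $O_aZ'=Z'O_a$ for all $a$. Then $Z'$ intertwines the restrictions of $\bar T_{\rm s}$ to $E'$ and its complement. Their spectra are disjoint, so $Z'=0$. The form is thus negative definite on a space that does not depend on $M$. ∎

### A.5 Proof of Theorem 2 and of acquisition

If $E=\{0\}$ in Theorem 2, or $\lambda<\lambda_\uparrow$ in Theorem 3, apply Theorem 1(b). The remaining cases of Theorem 2 and Theorem 3(a) follow from one argument.

**Notation.** Write $E=E_1\oplus\dots\oplus E_k$, where $L=\gamma_lI$ on $E_l$ and $\gamma_1>\dots>\gamma_k>0$. In Theorem 3, $k=1$ and $\gamma_1=\lambda-\lambda_\uparrow$. Let $E_{k+1}$ be the remaining task-only space, with

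$$\gamma_{k+1}=\max\{0,\lambda_{\max}(L|_{E_{k+1}})\}<\gamma_k,$$

and let $E_{k+2}$ be the interactions. Let $W_l$ be the component in $E_l$. Let $x_j,r_j$ be the quantities of Lemma 4 for $E'=E_1\oplus\dots\oplus E_j$.

For sufficiently small $\varepsilon_0,c_0>0$, define

$$t_0=\varepsilon_0\log M,\qquad t_j=\frac{\log M}{2\gamma_j}\quad(1\le j\le k),$$

$$u_l(t)=M^{-1/2}e^{\gamma_lt}\quad(l\le k+1),\qquad u_{k+2}(t)=e^{-c_0t}.$$

Let $\hat Z$ stack the rescaled blocks $W_l/\min(u_l,1)$ for $l\le k$. We prove by induction on $j\le k$ that

$$\|W_l(t)\|\le C_ju_l(t)\quad\text{for all }l\text{ and all }t\in[t_0,t_j].\tag{15}$$

**Start.** By Lemma 1, the generator of $F$ is $L$ plus an exponentially decaying term that preserves each $E_l$. Thus $e^{-\gamma_lt}F(t)$ is bounded on $E_l$ for $l\le k+1$, with bounded inverse for $l\le k$. The Gaussian matrix $P_E\xi_0$ has rank $\dim E$ almost surely.

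By Lemmas 1 and 2, outside an event of arbitrarily small limiting probability, Equation (15) holds for $j=0$ and $\sigma_{\min}(\hat Z(t_0))\ge1/C_0$. The rest of the proof is deterministic, with constants depending on $C_0$.

**Step 1: Equation (15) implies $x_j(t_j)\ge c_j>0$.** On $[t_0,t_j]$, the matrix $\hat Z$ is bounded and $\int r_k=o(1)$. Apply Equation (12) to the component $Z$ in $E$, and write $Z^+$ for its pseudoinverse. Block rescaling commutes with every $B_i$, so $Z^+B_iZ=\hat Z^+B_i\hat Z$. Since $I-X\succeq0$,

$$\begin{aligned}\frac d{dt}\log\det X&=2\operatorname{tr}[(I-X)\mathcal G(X)]+2\sum_i\operatorname{tr}(\hat Z^+B_i\hat ZR_i)\\&\ge2\sum_{l\le k}\gamma_l(\dim E_l-\|W_l\|^2)-\frac{Cr_k}{\sigma_{\min}(\hat Z)}.\end{aligned}$$

Each term of the last sum is nonnegative. Subtracting the derivative of the rescaling shows that $h=\log\det(\hat Z\hat Z^\top)$ satisfies

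$$\dot h\ge-2\sum_{l\le k:\,u_l<1}\gamma_l\|W_l\|^2-\frac{Cr_k}{\sigma_{\min}(\hat Z)}.$$

By Equation (15), the first term integrates to at least $-kC_j^2$. While $h\ge h(t_0)-kC_j^2-1$, the value $\sigma_{\min}(\hat Z)$ is bounded below, so the second term integrates to $o(1)$. This lower bound on $h$ therefore never fails for large $M$. At time $t_j$, the first $j$ blocks of $\hat Z$ are $W_1,\dots,W_j$. Hence $x_j(t_j)\ge\sigma_{\min}(\hat Z)^2\ge c_j$ for $j\ge1$. For $j=0$, recall that $x_0=1$.

**Step 2: learned blocks remain in place.** For $j\ge1$, Equation (13) gives

$$\frac d{dt}\log x_j\ge2\gamma_j(1-x_j)-Cr_j/x_j.\tag{16}$$

Choose a constant $b_j>0$ with $2Cb_j/c_j<\log2$. As long as $\int_{t_j}^tr_j\le b_j$, integrating Equation (16) shows that $x_j\ge c_j/2$ and

$$\int_{t_j}^t(1-x_j)\le\frac{\log(2/c_j)}{2\gamma_j}.$$

For $j=0$ this integral is zero, and we take $b_0=1$. In both cases, the error term of Lemma 4 has bounded integral during this period.

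**Step 3: induction.** Let $j<k$. During the period of Step 2, Lemma 4 gives $\|W_l\|\le C'u_l$ for $l>j$. For a constant $\ell$ and $t\le t_{j+1}-\ell$, it follows that

$$\int_{t_j}^tr_j\le CC'^2e^{-2\gamma_{j+1}\ell}+o(1).$$

For large $\ell$ this is below $b_j$, so the period lasts until $t_{j+1}-\ell$. The final $\ell$ units of time cost only a constant factor, by Equation (5). For $l\le j$, we have $\|W_l\|\le\sqrt d\le\sqrt d\,u_l$ after $t_j$. This proves Equation (15) for $j+1$.

**Step 4: convergence.** At time $t_k$ we have $r_k=o(1)$. Either $\mathcal L$ is negative definite on the residual complement of $E$, or $\dim E=d$. In both cases, Step 2 and Lemma 4 give

$$r_k(t)\le Cr_k(t_k)e^{-c(t-t_k)}.$$

Thus the integral of $r_k$ never reaches $b_k$, and the estimate holds forever. Equation (16) then gives $\frac d{dt}(1-x_k)\le-c(1-x_k)+Cr_k$. Hence

$$1-x_k+r_k\le Ce^{-c(t-t_k)}\quad\text{for }t\ge t_k,\tag{17}$$

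which implies $WW^\top\to P_E$. ∎

### A.6 Proof of retention

On $E$, Equation (4) gives $\mathbb E_aD_aD_a^\top=\mathbb E_aD_a^\top D_a=(p^2+q^2-2p\rho_E)I$. Therefore

$$\mathcal G(P_E)|_E=\big[\lambda-\lambda_\uparrow+2(p^2+q^2-2p\rho_E)\big]I=(\lambda-\lambda_\downarrow)I.$$

**Theorem 3(b).** Take $x,r$ as in Lemma 4 for $E'=E$. Since $\rho<p$, the operator $\mathcal L$ is negative definite on the residual complement of $E$. When $1-x+r$ is below a small constant, Equation (13) and Lemma 4 give

$$\frac d{dt}(1-x)\le-c(1-x)+Cr,\qquad \dot r\le-cr.$$

So $1-x+(2C/c)r$ decays exponentially in a neighborhood whose size is independent of $M$. By Equation (17), training at weight $\lambda'$ lies in this neighborhood at the switching time, with high probability.

**Theorem 3(c).** Equation (5) gives $\dot U=U[p\,\mathbb E_a(A_a+A_a^\top)-\Lambda]$. Thus $U$ keeps its initial rank, which is almost surely $d$. The largest eigenvalue $x$ of $WW^\top$ is therefore below one at every finite time.

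Apply Equation (13) to the whole residual space, where $r=0$. If $WW^\top\to P_E$, the top eigenvector approaches $E$, and $u^\top\mathcal Gu\to\lambda-\lambda_\downarrow<0$. Then $x$ is eventually decreasing and cannot tend to one, a contradiction. ∎

### A.7 Proof of Theorem 4

**Part (a).** Equation (6) becomes $\dot G=(p\,\mathbb E_a\alpha_aT_a-\Psi I)G$. Mass conservation and positivity hold as before. Equation (7) becomes

$$\dot\Theta=-p\,\mathbb E_a[\alpha_a(I-T_a)]\Theta,$$

whose propagators are again nonnegative contractions fixing $e$ on both sides. Hence $\Theta\ge c\,ee^\top$ for $t\ge1$, and

$$\alpha_a=p\,\frac{\operatorname{tr}(T_a\Theta Q\Theta^\top)}{\operatorname{tr}(\Theta Q\Theta^\top)}\ge c.$$

The symmetric part of the generator thus has a uniform gap on $e^\perp$, so $\Theta\to ee^\top$. The proof of Lemma 2 carries over. Therefore $v(T)$ is arbitrarily small, with high probability, for large fixed $T$.

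By Equation (14), $\dot W=p(\mathbb E_aK_a-pI)W+O(\|W\|^3)$. The linear part is a direct sum of $p(\mathbb E_aT_a-pI)$ and copies of $p^2(\mathbb E_aT_a-I)$, all on $e^\perp$. Both matrices have spectra in the open left half-plane. The semigroup therefore decays exponentially with constants independent of $M$. Variation of constants gives exponential decay for all sufficiently small $W(T)$.

**Part (b).** Regressing $z$ out of $\varphi(z)$ shows that the reward is $\Phi+\Phi_{\rm nl}-\beta\mathcal R$, where

$$\Phi_{\rm nl}=\mathbb E_a\operatorname{tr}\big[J_a^\top(\Sigma+\zeta I)^{-1}J_a\big],\qquad J_a=\mathbb E[\varphi(z)(z'-A_a^\top z)^\top\mid a].$$

Here $\Sigma\succeq0$ is the second moment of the regression residual of $\varphi(z)$. The quantities $J_a$, $\Sigma$ and $\sqrt{\mathcal R}$ are bounded and Lipschitz on bounded sets of encoders, uniformly in $M$. The terms added to Equation (1) thus have norm at most $C(\max_a\|J_a\|+\sqrt{\mathcal R})$.

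*The first phase is unchanged.* Up to $O_P(M^{-1/2})$, the encoder $\tilde V$ applies $G_p(t)$ to an independent Gaussian table for each background. By homogeneity, $G_pQG_p^\top$ has constant diagonal, so the latent at each state has law $\mathcal N(0,I)$. Given $(s,s')$ and whether the background is redrawn, the limiting pair $(z,z')$ is Gaussian with cross-covariance a multiple of $I$. The law of large numbers gives

$$\mathbb E[\varphi(z)z'^\top\mid a]\longrightarrow\alpha_a\,\mathbb E_{z\sim\mathcal N(0,I)}[\varphi(z)z^\top].$$

Hence $J_a(\tilde V)$ and $\mathcal R(\tilde V)$ tend to zero in probability, with uniformly bounded moments. By the Lipschitz bounds, Equation (8) holds after adding $\max_a\|J_a(\tilde V)\|+\sqrt{\mathcal R(\tilde V)}$ to $\omega$. For large fixed $T$, with high probability, $v(T)<\delta^2$ and the reward is at least $dp^2-\delta^2$.

*Erasure is permanent.* Write $z=u(b)+w(s,b)$ with $\mathbb E[w\mid b]=0$. Equation (14) gives

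$$J_a=\mathbb E[\varphi(u+w)(K_aw-pw)^\top]+O(v).$$

Replacing $\varphi(u+w)$ by $\varphi(u)$ costs $O(v)$ and makes the expectation zero. Thus $J_a=O(v)$ and $\|\nabla\Phi_{\rm nl}\|=O(v)$. The reward increases and $\Phi+\Phi_{\rm nl}\le dp^2+Cv$, so $\beta\mathcal R\le C\delta^2$ while $v\le\delta^2$.

Differentiating under the integral shows that the gradient of $\mathcal R$ is a function $\chi(z)$. By Cauchy–Schwarz, its supremum and Lipschitz constant are at most $C\sqrt{\mathcal R}$. Since $\chi(u)$ depends only on $b$, the residual component of this gradient is $O(\sqrt{\mathcal R}\,\|W\|)$. Tangent projection adds a residual term of the same order. Consequently

$$\dot W=\mathcal LW+O(\delta\|W\|)$$

while $v\le\delta^2$. Since $\gamma<0$, taking $\delta$ small gives $\dot v\le-cv$ for all $t\ge T$. ∎
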